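# The Price of Log Scale Equivariance in Robust Categorical Data Analysis

Claude

*Autonomous unpublished manuscript*

The upper bound on the breakdown point for loglinear models applies to estimators that are regression equivariant on the log scale. This article examines how close such estimators can come to the efficiency of maximum likelihood. Counts are Poisson, the sample size tends to infinity before the table is enlarged, and estimators must be insensitive to the rounding of counts. Unsaturated hierarchical models fall into two classes. If two generators together contain every variable, the worst case loss of every equivariant estimator grows at least linearly in $K$, the ratio of the largest to the smallest cell probability. Otherwise one equivariant estimator with maximal breakdown point approaches full efficiency uniformly over the whole model, as every variable acquires many levels relative to the logarithm of the number of cells. For independence in an $r\times c$ table, under the same growth condition and with $K\ge2$, full efficiency can be approached uniformly if and only if $K=o(rc)$.

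**Key Words:** Breakdown point; Contingency table; Heteroscedasticity; Minimax lower bound.

## 1. INTRODUCTION

A robust estimator should withstand outliers and lose little accuracy when there are none. In linear regression with identically distributed normal errors both goals can be met, since there are equivariant estimators with maximal breakdown point and full asymptotic efficiency (Gervini and Yohai 2002). Equivariance matters here because it is what makes upper bounds on the breakdown point possible (Davies and Gather 2005).

Shane and Simonoff (2001) called an estimator for a loglinear model *log scale regression equivariant* (LSRE) if it is regression equivariant as a function of the logged counts. Following Mili and Coakley (1996), they found the largest breakdown point in this class, attained it with least median and least trimmed squares, and left efficiency as an open question. Related breakdown results were given by Hubert (1997), Terbeck and Davies (1998), Mizera and Müller (1999), and Müller and Neykov (2003). Efficiency raises a difficulty that is absent in ordinary regression. The variance of a logged count depends on the parameter, so an LSRE estimator can learn the proper weights only from the residuals.

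Weighting by estimated variances has a long history. Grubbs (1948) estimated the precisions of several instruments from differences between their readings. Harvey (1976) and Carroll and Ruppert (1982) treated variance functions with a fixed number of parameters. Chierichetti, Dasgupta, Kumar, and Lattanzi (2014) estimated a common normal mean vector with arbitrarily unequal variances. In logarithmic dimension they came within a constant factor of the optimally weighted mean *with the most precise observation omitted*. Compton and Valiant (2024) reached that benchmark, up to logarithmic factors, in two dimensions. Comparison with maximum likelihood requires more: the benchmark must retain every cell, the factor must tend to one, and the variances change along every direction of the table.

In this article a lower bound on the loss of efficiency is proved for the LSRE class, and two estimators with maximal breakdown point are constructed. Together these results give the sharp threshold for efficiency under two-way independence, and identify the hierarchical models in which equivariance is asymptotically free. Section 2 gives the estimators and the theorems. Section 3 discusses computation, Section 4 applies the results to familiar models, and Section 5 lists remaining questions. All proofs are in the appendix.

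## 2. EQUIVARIANT ESTIMATORS AND THEIR EFFICIENCY

### 2.1 DEFINITIONS

Consider a $D$-dimensional table whose variables have $q_1,\ldots,q_D\ge2$ levels. Let $d=\prod q_i$ and $q=\min q_i$. A hierarchical model is specified by its *generators*, which are sets of variables, none contained in another. The model space $\mathcal V\subset\mathbb R^d$ consists of sums of functions that each depend only on the variables in one generator. Let $p=\dim\mathcal V$. The model is *covering* if it is unsaturated and some two generators together contain all $D$ variables. (That no two sets of a family cover the whole is the $Q^2$ condition of Hirt and Maurer 2000 in cryptography.)

The counts $n_k$ are independent Poisson variables with means $e_k=N\pi_k$, where $\pi$ is a probability vector and $\ln\pi\in\mathcal V$. Limits in $N$ are taken with the table and $\pi$ fixed, so tables with a zero count can be ignored. An estimator is a measurable map $T$ from the logged counts $y=\ln n\in\mathbb R^d$ to the logged fitted counts in $\mathcal V$. It may depend on $N$. It is LSRE if
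$$T(y+v)=T(y)+v\qquad\text{for all }y\in\mathbb R^d,\ v\in\mathcal V.$$
The breakdown point is the smallest proportion of cells whose alteration can make $T$ unbounded. For an LSRE estimator it is at most
$$\varepsilon^*_{\max}=\lfloor(d-G+1)/2\rfloor/d,$$
where $G$ is the largest number of zero entries in a nonzero element of $\mathcal V$. This value is attained by unweighted least median of squares, $T_{\rm LMS}$, which minimizes the $\lfloor(d+G+1)/2\rfloor$th smallest absolute residual (Shane and Simonoff 2001, theorems 1 and 3). Ties in $T_{\rm LMS}$ are resolved equivariantly.

Let $U$ have independent uniform $(0,1)$ entries, independent of $n$. Call $T$ *stable* if, for every $\pi$ in the model,
$$T(\ln(n+U))-T(\ln n)=o_p(N^{-1/2}).$$
The perturbation of $y$ is only of order $N^{-1}$, so this is a mild requirement. Its purpose is to exclude estimators that try to recover the counts from the prime factors of the odds ratios.

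Write $\|z\|_\pi^2=\sum\pi_kz_k^2$, and let $\hat e$ be the maximum likelihood fit. The *excess loss* of $T$ is
$$\Delta_N=N\,\|T(\ln n)-\ln\hat e\|_\pi^2 .$$
As explained after Lemma 1, $\Delta_N/p$ measures the proportional increase in squared error over maximum likelihood. To avoid moment conditions we summarize it by its upper quartile. With $K(\pi)=\max\pi_k/\min\pi_k$, the *price of equivariance* is
$$\mathcal C(K)=\inf_T\ \sup_{K(\pi)\le K}\ \inf\Big\{t:\ \limsup_{N\to\infty}\Pr{}_\pi(\Delta_N/p>t)\le\tfrac14\Big\},$$
where $T$ ranges over all stable LSRE estimators, robust or not.

### 2.2 TWO ESTIMATORS

Each estimator starts from a fit $T^0$ and is protected against outliers by setting
$$T(y)=\begin{cases}T^0(y),&\text{if }\|y-T^0(y)\|_\infty\le1,\\ T_{\rm LMS}(y),&\text{otherwise.}\end{cases}\tag{2.1}$$

The *closest pair estimator* is for independence in an $r\times c$ table with $r,c\ge8$. Regard $y$ as a matrix and put
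$$T^0(y)=\mathbf 1u^{\rm T}y+y\tilde u\mathbf 1^{\rm T}-(u^{\rm T}y\tilde u)\mathbf 1\mathbf 1^{\rm T},\tag{2.2}$$
where $u$ and $\tilde u$ are probability vectors of row and column weights. Like the methods of Grubbs (1948) and Chierichetti et al. (2014), it obtains the weights from differences between rows.

Let $m=\lfloor c/8\rfloor$. For $l=1,\ldots,4m$, let $X_l\in\mathbb R^r$ be column $2l-1$ of $y$ minus column $2l$. Divide these vectors into four batches of size $m$. Write $\delta_i$ for the $i$th unit vector.

1. Choose the first pair of distinct rows $(I,J)$ that minimizes $\prod|X_{Il}-X_{Jl}|$ over batch 1. For a vector $z$ with zero sum, define
$$\rho_t(z)=\prod_{l\in\text{batch }t}\left|\frac{z^{\rm T}X_l}{X_{Il}-X_{Jl}}\right|^{2/m}.$$
2. For $i\ne I,J$, let $\hat\tau_i=\max\{\frac14,\ \rho_2(\delta_i-\frac12\delta_I-\frac12\delta_J)-\frac14\}$. Put $\hat H=\sum1/\hat\tau_i$ and $w_i=1/(\hat H\hat\tau_i)$, with $w_I=w_J=0$.
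3. Let $\lambda$ be the median over batch 3 of $(w^{\rm T}X_l-X_{Jl})/(X_{Il}-X_{Jl})$, truncated to $[0,1]$. Put $x=\lambda\delta_I+(1-\lambda)\delta_J$.
4. Put $\omega=\min\{1,\ 1/(\hat H\rho_4(x-w))\}$ and $u=\omega x+(1-\omega)w$.

If a division by zero occurs, $u$ is taken to be uniform. The same steps applied to $y^{\rm T}$ give $\tilde u$.

The *sign balance estimator* is for a general hierarchical model. A *slice* is a set of cells obtained by fixing the levels of the variables in a subset $S$ of a generator; $S=\emptyset$ gives the whole table. For $\mu\in\mathcal V$ and $\ln\sigma\in\mathcal V$, define
$$Q(\mu,\sigma)=\max_{L,\,j,\,v}\left|\frac1{|L|}\sum_{k\in L}\operatorname{sign}(v_k)\big[1\{y_k\le\mu_k+j\sigma_k\}-\Phi(j)\big]\right|.\tag{2.3}$$
The maximum is over slices $L$, $j\in\{0,1\}$, and $v\in\mathcal V$, and $\Phi$ is the standard normal distribution function. Since $Q$ takes finitely many values, it has a minimizer $(\hat\mu,\hat\sigma)$; the choice among minimizers is specified in the proof of Lemma 2. Then $T^0(y)$ is the weighted least squares fit with weights $\hat\sigma_k^{-2}$. The criterion borrows from regression depth (Rousseeuw and Hubert 1999), location-scale depth (Mizera and Müller 2004), and the minimum distance method of Yatracos (1985). Imposing it on every slice is what makes the weights accurate in every cell.

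### 2.3 PROPERTIES OF THE ESTIMATORS

Let $\epsilon$ have independent normal entries with mean zero and variances $1/\pi_k$. Let $P_\pi$ be the projection onto $\mathcal V$ in the norm $\|\cdot\|_\pi$.

**Lemma 1.** *Let $T$ be stable and LSRE, and put $\tilde T_N(z)=N^{1/2}T(N^{-1/2}z)$. There are random vectors $Z_N$ whose laws converge in total variation to that of $\epsilon$, such that*
$$\Delta_N^{1/2}=\|\tilde T_N(Z_N)-P_\pi Z_N\|_\pi+o_p(1).$$

For an LSRE map $T$, the difference $T(\epsilon)-P_\pi\epsilon$ depends only on the residual $\epsilon-P_\pi\epsilon$, which is independent of $P_\pi\epsilon$. Given the residual, the mean of $\|T(\epsilon)\|_\pi^2$ is therefore $p+\|T(\epsilon)-P_\pi\epsilon\|_\pi^2$, against $p$ for maximum likelihood. Thus $1/(1+\Delta_N/p)$ plays the role of a relative efficiency.

**Lemma 2.** *The closest pair and sign balance estimators are LSRE and stable, and have breakdown point $\varepsilon^*_{\max}$. For each of them, $\Delta_N$ converges in distribution to $\|T^0(\epsilon)-P_\pi\epsilon\|_\pi^2$.*

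Weights taken from preliminary fitted counts generally destroy equivariance. Lemma 2 of Shane and Simonoff (2001) holds for fixed weights, but not for their two-step estimator. Take independence in a $2\times2$ table with their trimming parameter $h=4$. The table with rows $(4,1)$ and $(1,4)$ receives equal weights, and the weighted least trimmed squares residuals are $\pm\ln2$. Tripling the first row gives weights $(6,6,2,2)$, and residuals $\pm\frac12\ln2$ in the first row and $\pm\frac32\ln2$ in the second. An LSRE estimator would leave the residuals unchanged.

### 2.4 EFFICIENCY BOUNDS

Theorem 1 is the lower bound. Theorems 2 and 3 are the upper bounds for the two estimators.

**Theorem 1.** *Consider a covering model. Let $B$ be either member of a pair of generators containing all the variables, and let $\nu=\prod_{i\in B}(q_i-1)$. For every $K\ge2$ and every stable LSRE estimator, there is a $\pi$ in the model with $K(\pi)\le K$ such that*
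$$\limsup_{N\to\infty}\Pr{}_\pi\Big(\Delta_N\ge\frac{\nu K}{1000\,d}\Big)>\frac14 .$$
*The same holds for uniform association in an $r\times c$ table with $c\ge3$, taking $\nu=c-2$.*

For a two-way table, let $h_1$ be the total probability outside the two most probable rows, and let $h_2$ be the corresponding quantity for columns. Put $\eta_1=1/(ch_1)$ and $\eta_2=1/(rh_2)$.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $C$ such that, if $q\ge C\ln d$, the closest pair estimator satisfies*
$$\limsup_{N\to\infty}\Pr{}_\pi\{\Delta_N/p>C(\eta_1+\eta_2+\eta_1\eta_2)\}\le\gamma$$
*for every $\pi$ in the two-way independence model. Moreover, $\eta_1+\eta_2+\eta_1\eta_2\le2/q+21K(\pi)/d$.*

**Theorem 3.** *Consider an unsaturated hierarchical model that is not covering. For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$ and $D$, such that, if $q\ge C\ln d$, the sign balance estimator satisfies*
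$$\limsup_{N\to\infty}\Pr{}_\pi\{\Delta_N/p>C(\ln d)/q\}\le\gamma$$
*for every $\pi$ in the model, however large $K(\pi)$ may be.*

For two-way independence one can take $\nu=\max(r,c)-1\ge p/3$. The theorems therefore give the following result.

**Corollary 1.** *Fix the generators of an unsaturated hierarchical model, and let the table grow so that $q/\ln d\to\infty$.*

*(a) If the model is covering, then $\mathcal C(\infty)=\infty$ for every table. Otherwise $\mathcal C(\infty)\to0$.*

*(b) For two-way independence there is an absolute constant $C$ such that eventually, for all $K\ge2$,*
$$\frac{K}{3000\,rc}\le\mathcal C(K)\le C\Big(\frac K{rc}+\frac1{\min(r,c)}\Big).$$
*Hence $\mathcal C(K)\to0$ if and only if $K=o(rc)$, and $\mathcal C(K)$ has exact order $K/(rc)$ when $K\ge\max(r,c)$.*

*The upper bounds are achieved with breakdown point $\varepsilon^*_{\max}$.*

## 3. COMPUTATIONAL ISSUES

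The fit (2.2) takes $O(rc(r+c))$ operations, most of them spent in finding the closest pairs. It requires no knowledge of $K$. The expensive least median of squares branch of (2.1) is needed only when some logged residual exceeds one in absolute value, an event whose probability tends to zero under the model.

Minimizing (2.3) is a combinatorial problem, and no fast algorithm is claimed for it. The sign balance estimator serves to show that the covering condition in Theorem 1 cannot be removed.

## 4. EXAMPLES

### 4.1 INDEPENDENCE MODEL

If fixed weights are used in (2.2), equation (A.4) of the appendix shows that the limiting excess loss has mean
$$(c-1)\chi_1+(r-1)\chi_2+\chi_1\chi_2.$$
Here $\chi_1=\sum u_i^2/a_i-1$, the $a_i$ are the row probabilities, and $\chi_2$ is the analogue for columns. Consider a $q\times q$ table with equally probable columns, in which half the rows are $K$ times as probable as the others. Unweighted least squares has $\chi_1=(K-1)^2/(4K)$, so it remains inefficient in large tables for any fixed $K>1$. The closest pair estimator approaches full efficiency for all $K=o(q^2)$.

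A large $K$ need not be harmful. If both margins are proportional to $2^{-i}$, then $h_1,h_2\ge1/7$, and Theorem 2 bounds $\Delta_N/p$ by a multiple of $1/q$. The hard tables have two dominant rows. Their difference is observed accurately, but the other rows are too noisy to reveal how its variance is divided between the two.

### 4.2 MULTIDIMENSIONAL TABLES

Theorem 1 applies to all three models fitted by Shane and Simonoff (2001): two-way independence, uniform association, and conditional independence. In a three-way table, joint independence and the model of no three-factor interaction are also covering, while mutual independence is not. The model with all $j$-factor interactions among $D>j$ variables is covering exactly when $D\le2j$. With all two-factor interactions, therefore, $\mathcal C(\infty)$ is infinite for three or four variables. For five or more it tends to zero as $q/\ln d\to\infty$.

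## 5. CONCLUSION

In covering models, no stable member of the LSRE class has efficiency bounded away from zero over the parameter space. The cause is equivariance and not the breakdown point. Using maximum likelihood as $T^0$ in (2.1) gives an efficient estimator with breakdown point at least $\varepsilon^*_{\max}$, but that estimator is not LSRE.

Several questions remain. The dependence of the lower bound on table size has been matched only for two-way independence. The upper bounds concern quantiles of the loss and not its mean. The constants have not been optimized, and the results say nothing about sparse tables.

## APPENDIX

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, and functions and products of vectors are taken entrywise.

**Proof of Lemma 1:** Put $Z_N=N^{1/2}\{\ln(n+U)-\ln e\}$. Its entries are independent, and the $k$th has density
$$N^{-1/2}e_k\exp(z/N^{1/2})\,\Pr\{n_k=\lfloor e_k\exp(z/N^{1/2})\rfloor\}.$$
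By Stirling's formula this converges pointwise to the density of $\epsilon_k$. Scheffé's theorem gives convergence in total variation.

Since $\ln e\in\mathcal V$, stability and equivariance give $N^{1/2}\{T(\ln n)-\ln e\}=\tilde T_N(Z_N)+o_p(1)$. The standard expansion of the maximum likelihood fit (Haberman 1974) is $N^{1/2}(\ln\hat e-\ln e)=P_\pi Z_N+o_p(1)$. Subtracting proves the lemma. □

**Proof of Lemma 2:** We use two facts about semialgebraic sets (van den Dries 1998, chaps. 3 and 6). A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on $\mathbb R^d$ is continuous outside a null set.

The closest pair weights are semialgebraic in $y$. They are unchanged when $y$ is replaced by $sy+v$, with $s>0$ and $v\in\mathcal V$.

For the sign balance estimator, $\ln\sigma\in\mathcal V$ means that $\sigma$ is a product of positive factors, one for each generator. The set of minimizers of (2.3) is therefore a semialgebraic family indexed by $y$. Under $y\mapsto sy+v$ it transforms by $(\mu,\sigma)\mapsto(s\mu+v,s\sigma)$. Select a minimizer semialgebraically on the unit sphere of $\mathcal V^\perp$, and extend it by this rule. For $y\in\mathcal V$ all weights give the fit $y$.

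In both cases $T^0$ is continuous almost everywhere and $T^0(sy+v)=sT^0(y)+v$. Hence (2.1) is LSRE. Put $Z_N'=N^{1/2}(\ln n-\ln e)$. The pair $(Z_N,Z_N')$ converges in distribution to $(\epsilon,\epsilon)$. By the continuous mapping theorem, the residuals from $T^0$ are $O_p(N^{-1/2})$ for both $n$ and $n+U$, so the first branch of (2.1) is used with probability tending to one. The same theorem gives $T^0(Z_N)-T^0(Z_N')=o_p(1)$, which is stability, and gives the limit of $\Delta_N$.

If fewer than $d\varepsilon^*_{\max}$ cells are altered, at least $G+1$ are unchanged. On the first branch of (2.1), the fit is within one of the original data on those cells. Restriction to any $G+1$ cells is injective on $\mathcal V$, so this fit is bounded. The fit on the second branch is bounded by the breakdown property of $T_{\rm LMS}$. The breakdown point is thus at least $\varepsilon^*_{\max}$, and equivariance gives equality. □

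**Proof of Theorem 1:** We construct two probability vectors whose residuals are hard to distinguish, but whose efficient fits differ.

Arrange the table as an $r\times c$ array, with columns indexed by the variables in $B$ and rows by the remaining variables. The latter lie in the other generator of the pair. Hence $\mathcal V$ contains the space $\mathcal V_0$ of additive row and column effects.

There are $\nu$ orthonormal functions $\phi_1,\ldots,\phi_\nu$ of the column index that sum to zero over each variable of $B$. Every generator other than $B$ omits a variable of $B$. Consequently, for $v\in\mathcal V$ and $l\le\nu$, the number
$$\beta_l(v)=\sum_jv_{ij}\phi_l(j)$$
does not depend on $i$. For uniform association the same is true of $c-2$ orthonormal contrasts orthogonal to the column scores. In either case, extend these functions to an orthonormal basis $\phi_1,\ldots,\phi_{c-1}$ of the column contrasts.

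For $t\in[1,K]$ let $a=(K,t,1,\ldots,1)$ and $a'=(t,K,1,\ldots,1)$. Put
$$A=K+t+r-2,\qquad s=\frac1K+\frac1t,\qquad\kappa=\frac{(K-t)^2s}{A}.$$
At $t=K$ we have $\kappa=0$. At $t=1$, using $K\ge2$ and $K+r-1\le Kr$,
$$\kappa=\frac{(K-1)(K^2-1)}{K(K+r-1)}\ge\frac{3K}{8r}\ge\frac{3K}{4d}.$$
We can therefore choose $t$ so that $\kappa=.41K/d$. Let $\pi_{ij}=a_i/(cA)$ and $\pi'_{ij}=a_i'/(cA)$. Both belong to the model, and both have probability ratio at most $K$.

Consider the normal vector $\epsilon$ under $\pi$ and under $\pi'$. Put $X_{il}=(cA)^{-1/2}\sum_j\epsilon_{ij}\phi_l(j)$. These variables are independent, with variances $1/a_i$ or $1/a_i'$. The class of $\epsilon$ modulo $\mathcal V_0$ is determined by the $c-1$ independent pairs
$$W_l=X_{1l}-X_{2l},\qquad Y_l=\big(X_{il}-\tfrac12X_{1l}-\tfrac12X_{2l}\big)_{i\ge3}.$$
Under both laws $W_l$ has variance $s$, and is independent of the precision-weighted mean of $X_{1l}$ and $X_{2l}$. Thus, given $W_l$, the vector $Y_l$ is normal with
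$$\text{mean }\ \pm\frac{(K-t)W_l}{2(K+t)}\mathbf 1\qquad\text{and covariance }\ \Sigma=I+\frac{\mathbf 1\mathbf 1^{\rm T}}{K+t}.$$
Only the sign depends on the law. Since $\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1=(r-2)(K+t)/A$, the Kullback–Leibler divergence between the two laws of the class is
$$\frac{(c-1)(r-2)\kappa}{2(K+t)}\le\frac{d\kappa}{2K}=.205.$$
By Pinsker's inequality their total variation distance is less than $.321$.

Define a seminorm on $\mathcal V$ by $[v]^2=c^{-1}\sum_{l\le\nu}\beta_l(v)^2$. Bessel's inequality, applied in each row, gives $[v]\le\|v\|_\pi$ and $[v]\le\|v\|_{\pi'}$. The normal equation for $\phi_l\in\mathcal V$ gives $\beta_l(P_\pi\epsilon)=(c/A)^{1/2}\sum_ia_iX_{il}$, and similarly for $\pi'$. Therefore
$$[P_\pi\epsilon-P_{\pi'}\epsilon]^2=\frac{(K-t)^2}{A}\sum_{l\le\nu}W_l^2\ \sim\ \kappa\chi^2_\nu .\tag{A.1}$$

Let $\tilde T$ be any LSRE map. Let $F$ be the event $[\tilde T(\epsilon)-P_\pi\epsilon]^2\ge\kappa\nu/400$, and define $F'$ in the same way with $P_{\pi'}$. By equivariance, both events depend only on the class of $\epsilon$ modulo $\mathcal V_0$. By the triangle inequality, one of them occurs whenever (A.1) is at least $\kappa\nu/100$. Chernoff's bound gives $\Pr(\chi_\nu^2<\nu/100)\le\{\exp(1)/100\}^{\nu/2}<.165$. Hence
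$$\Pr{}_\pi(F)+\Pr{}_{\pi'}(F')\ge\Pr{}_\pi(F\cup F')-.321\ge.514 .$$

Apply this to $\tilde T_N$. For one of $\pi$ and $\pi'$, the corresponding event has probability at least $.257$ for infinitely many $N$. Since $\kappa\nu/400$ is strictly greater than $\nu K/(1000d)$, Lemma 1 completes the proof. □

**Proof of Theorem 2:** By Lemma 2 it suffices to apply (2.2) to $y=\epsilon$. Write $\pi_{ij}=a_ib_j$, where $a$ and $b$ are now the marginal probability vectors. Put $V(z)=\sum z_i^2/a_i$. Constants, including those in $O(\cdot)$, depend only on $\gamma$. We discard a fixed number of events, each of probability at most a small multiple of $\gamma$. The main task is to show that
$$V(u)-1=O(\eta_1).\tag{A.2}$$

The $X_{il}$ are independent centered normal variables with variances $(b_{2l-1}^{-1}+b_{2l}^{-1})/a_i$. For fixed $z\ne0$, the average of $\ln(z^{\rm T}X_l)^2$ over a batch is therefore
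$$\ln V(z)+(\text{a constant not depending on }z)+\xi(z),$$
where $\xi(z)$ is an average of $m$ independent centered $\ln\chi_1^2$ variables. These have a finite moment generating function near zero. Thus, for an absolute constant $c_0>0$,
$$E\xi(z)^2=O(1/m),\qquad\Pr\{|\xi(z)|>1/20\}\le2\exp(-c_0m).\tag{A.3}$$
The condition $q\ge C\ln d$ allows a union bound over $r^2$ such events. Each batch is analyzed conditionally on the earlier ones.

*Step 1.* Put $s=V(\delta_I-\delta_J)$. By (A.3), we may assume $s\le\frac43V(\delta_i-\delta_j)$ for all $i\ne j$. One of $1/a_I$ and $1/a_J$ is at most $s/2$. Comparing any other row $i$ with that row gives
$$\tau_i:=1/(sa_i)\ge\tfrac34-\tfrac12=\tfrac14 .$$
Put $a_0=a_I+a_J$ and $H=1-a_0$. Then $H\ge h_1$.

*Step 2.* For $i\ne I,J$ we have $V(\delta_i-\frac12\delta_I-\frac12\delta_J)/s=\tau_i+\frac14$. Its estimate by $\rho_2$ equals $(\tau_i+\frac14)\exp(\xi_i)$, where $\xi_i$ is a difference of two errors of the type in (A.3). By that bound and Markov's inequality, we may assume
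$$\max|\xi_i|\le1/10,\qquad\sum(a_i/H)\xi_i^2=O(1/m).$$
The function $z\mapsto\ln\max\{\frac14,\exp(z)-\frac14\}$ has Lipschitz constant 2, so $|\ln(\hat\tau_i/\tau_i)|\le2|\xi_i|$. Hence $\zeta_i=\tau_i/\hat\tau_i-1$ satisfies $|\zeta_i|\le3|\xi_i|$. With $\bar\zeta=\sum(a_i/H)\zeta_i$, it follows that
$$\hat H=sH(1+\bar\zeta)=sH\{1+O(m^{-1/2})\},$$
$$V(w)=\frac1H\left\{1+\frac{\sum(a_i/H)(\zeta_i-\bar\zeta)^2}{(1+\bar\zeta)^2}\right\}=\frac{1+O(1/m)}H .$$

*Step 3.* Let $\theta=a_I/a_0$. The three variables $w^{\rm T}X_l$, $\theta X_{Il}+(1-\theta)X_{Jl}$, and $X_{Il}-X_{Jl}$ are independent. The ratios defining $\lambda$ are thus independent Cauchy variables, with center $\theta$ and squared scale $\{V(w)+1/a_0\}/s$. The median of $m$ standard Cauchy variables is $O_p(m^{-1/2})$, and truncation to $[0,1]$ cannot increase the error. Since $1/H+1/a_0=1/(a_0H)$, we may assume
$$V(x)=\frac1{a_0}+s(\lambda-\theta)^2=\frac{1+O(1/(mH))}{a_0}.$$

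*Step 4.* The vectors $x$ and $w$ have disjoint supports, so $V(x-w)=V(x)+V(w)$. Let $\omega_*=V(w)/\{V(x)+V(w)\}$. By Step 2 and (A.3), we may assume $|\omega-\omega_*|=O(\omega_*m^{-1/2})$. Completing the square gives
$$V(u)=\Big\{\frac1{V(x)}+\frac1{V(w)}\Big\}^{-1}+(\omega-\omega_*)^2\{V(x)+V(w)\}.$$
The first term is at most $1+O(1/(mH))$, because $a_0+H=1$. The second is $O(\omega_*V(w)/m)=O(1/(mH))$. This proves (A.2). The same argument applies to $\tilde u$, with $\eta_2$.

It remains to allow for the dependence between the weights and the data. Let $R=\epsilon-P_\pi\epsilon$, so that $a^{\rm T}R=0$ and $Rb=0$. For any weights, (2.2) reproduces additive tables. Therefore
$$T^0(\epsilon)-P_\pi\epsilon=\mathbf 1(u-a)^{\rm T}R+R(\tilde u-b)\mathbf 1^{\rm T}-\{(u-a)^{\rm T}R(\tilde u-b)\}\mathbf 1\mathbf 1^{\rm T}.$$
The three terms are orthogonal for $\|\cdot\|_\pi$. Put $\Gamma_{ij}=(a_ib_j)^{1/2}R_{ij}$, $f=(u-a)/a^{1/2}$, and $g=(\tilde u-b)/b^{1/2}$. Then
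$$\|T^0(\epsilon)-P_\pi\epsilon\|_\pi^2=|\Gamma^{\rm T}f|^2+|\Gamma g|^2+(f^{\rm T}\Gamma g)^2.\tag{A.4}$$
Here $|f|^2=V(u)-1=O(\eta_1)$ and $|g|^2=O(\eta_2)$. The matrix $\Gamma$ is a standard normal matrix projected orthogonally to $a^{1/2}$ on the left and to $b^{1/2}$ on the right. Its expected operator norm is at most $r^{1/2}+c^{1/2}\le2p^{1/2}$ (Vershynin 2018, theorem 7.3.1). Markov's inequality now gives the first assertion.

Finally, let $K_1=\max a_i/\min a_i$ and $K_2=\max b_j/\min b_j$, so that $K_1K_2=K(\pi)$. Since $1/h_1\le1+2K_1/(r-2)$, we have both $\eta_1\le1/c+6K_1/d$ and $\eta_1\le3K_1/c$. The analogous bounds hold for $\eta_2$. Use the first kind for the sum and the second for the product. □

**Proof of Theorem 3:** Again take $y=\epsilon$. Put $\sigma_k^0=\pi_k^{-1/2}$ and $\eta=\{(\ln d)/q\}^{1/2}$. Constants depend only on $D$ and $\gamma$. By the choice of $C$, we may assume that $\eta$ is small and $q$ is large.

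We use two standard bounds.

(i) Any $M\ge\ell$ polynomials of degree at most $J$ in $\ell$ real variables have at most $(22JM/\ell)^\ell$ sign vectors, zeros included (Warren 1968; Goldberg and Jerrum 1995).

(ii) Suppose that $\epsilon_1,\ldots,\epsilon_m$ are independent, and that a family of vectors $(F_k(\epsilon_k))_{k\le m}$ in $[-1,1]^m$ has at most $M$ distinct members at each $\epsilon$. Then, with probability at least $1-\exp(-mt^2/2)$,
$$\sup_F\Big|m^{-1}\sum(F_k-EF_k)\Big|\le\{8\ln(2M)/m\}^{1/2}+t.$$
This follows from symmetrization, the finite maximal inequality, and the bounded differences inequality (Boucheron, Lugosi, and Massart 2013). Identical distributions are not required.

*Step 1: uniform convergence on slices.* Consider a slice that fixes the variables in $S$ and has $m$ cells. Then $m\ge q$. For each generator $B$, some variable lies outside $B\cup S$, because the model is not covering. A function of the variables in $B$ is therefore specified on the slice by at most $m/q$ numbers.

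It follows that $v$, $\mu$, and $\sigma$ are described on the slice by at most $3\cdot2^Dm/q$ real parameters. The $2m$ quantities $v_k$ and $\epsilon_k-\mu_k-j\sigma_k$ are polynomials of degree at most $2^D$ in these parameters. By (i), the summands in (2.3) form at most $\exp\{O(m\eta^2)\}$ distinct vectors.

There are at most $2^Dd$ slices. Apply (ii) with $t$ a large multiple of $\eta$. With probability at least $1-\gamma/2$, simultaneously for all $L,j,v,\mu,\sigma$, the average in (2.3) is within $O(\eta)$ of
$$\frac1{|L|}\sum_{k\in L}\operatorname{sign}(v_k)\Big[\Phi\Big(\frac{\mu_k+j\sigma_k}{\sigma_k^0}\Big)-\Phi(j)\Big].\tag{A.5}$$
At the admissible pair $(0,\sigma^0)$, expression (A.5) vanishes. Hence $Q(\hat\mu,\hat\sigma)\le Q(0,\sigma^0)=O(\eta)$, and (A.5) is $O(\eta)$ at $(\hat\mu,\hat\sigma)$ for all $L,j,v$.

*Step 2: accuracy on average.* Put $\alpha=\hat\mu/\sigma^0$ and $g=\ln(\hat\sigma/\sigma^0)\in\mathcal V$. Taking $j=0$ and $v=\hat\mu$ in (A.5) shows that $|\Phi(\alpha_k)-\frac12|$ has average $O(\eta)$ on every slice. The same is then true of $\min(1,|\alpha_k|)$.

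Now take $j=1$ and $v=g$. Since
$$|\Phi(\alpha_k+\exp g_k)-\Phi(\exp g_k)|\le\min(1,|\alpha_k|),$$
the quantity $|\Phi(\exp g_k)-\Phi(1)|$ has average $O(\eta)$ on every slice. It is at least a constant multiple of $\min(1,|g_k|)$. Thus
$$\frac1{|L|}\sum_{k\in L}\min(1,|g_k|)=O(\eta)\quad\text{for every slice }L.\tag{A.6}$$

*Step 3: accuracy in every cell.* Fix a cell $k$, and draw a cell $k'$ uniformly at random. Let $k^S$ agree with $k$ on the variables in $S$ and with $k'$ elsewhere. Inclusion and exclusion gives
$$g_k=\sum_{R\subset\{1,\ldots,D\}}\ \sum_{S\subset R}(-1)^{|R\setminus S|}g_{k^S}.$$
The inner sum is a mixed difference in the variables of $R$. Since $g\in\mathcal V$, it vanishes unless $R$ lies in a generator. At most $3^D$ terms remain, and in each of them $k^S$ is uniform on a slice. The function $\min(1,|\cdot|)$ is subadditive, so averaging over $k'$ and using (A.6) gives $\min(1,|g_k|)=O(\eta)$. As $\eta$ is small, $\|g\|_\infty=O(\eta)$.

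*Step 4: the weighted fit.* The weights are $\pi\exp(f)$, where $f=-2g\in\mathcal V$. On the event of Step 1, $\|f\|_\infty\le b$ for a nonrandom $b=O(\eta)$, and we may assume $b\le1$. Put
$$\mathcal W=\pi^{1/2}\mathcal V,\qquad\Gamma=\pi^{1/2}(\epsilon-P_\pi\epsilon),\qquad z=\pi^{1/2}\{T^0(\epsilon)-P_\pi\epsilon\}\in\mathcal W.$$
Then $\Gamma$ is the projection of a standard normal vector onto $\mathcal W^\perp$. The normal equations give $\sum\exp(f_k)z_k(\Gamma_k-z_k)=0$. Since $z^{\rm T}\Gamma=0$, it follows that
$$\exp(-b)|z|\le\sup_{\psi\in\Psi}\psi^{\rm T}\Gamma,$$
where
$$\Psi=\{(\exp f'-1)z':\ f'\in\mathcal V,\ \|f'\|_\infty\le b,\ z'\in\mathcal W,\ |z'|\le1\}.$$
For $0<t\le1$, the unit ball of any $p$-dimensional normed space has a $t$-net of at most $(3/t)^p$ points. Taking such nets for $f'/b$ and $z'$ covers $\Psi$ by $(3/t)^{2p}$ Euclidean balls of radius $5bt$. Dudley's entropy bound (Vershynin 2018, theorem 8.1.3) then gives
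$$E\sup_{\psi\in\Psi}\psi^{\rm T}\Gamma=O\Big(b\int_0^1\{2p\ln(3/t)\}^{1/2}dt\Big)=O(bp^{1/2}).$$
By Markov's inequality, $|z|^2=O(p\eta^2)$ outside a further event of probability $\gamma/2$. No constant depends on $\pi$, and Lemma 2 completes the proof. □
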